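# The Price of Polynomial Mixing in Weighted Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle inequality of Brock and Nagler for weighted empirical risk minimization contains a coupling length that grows like a power of the sample size $n$ under polynomial $\beta$-mixing. It leaves the leading term only when the $L_2$ and supremum norms are comparable on the hypothesis class. We determine how far this factor can be lowered without such a condition. If the data are also $\rho$-mixing in the classical sense, at rate $k^{-a}$, the answer is
$$
2^{\sqrt{(2/a)\log_2 n}}
$$
up to powers of $\log n$, whatever the exponent of $\beta$-mixing. A stationary process with lognormal runs forces this factor on ordinary least squares. Adding a drifting mean forces it on every estimator whose guarantee is uniform over the weights. The matching upper bound covers nonstationary data and arbitrarily rich classes. In particular, neural networks keep their iid rate exponent however small the two mixing exponents are. Either mixing condition alone costs a power of $n$.

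## 1 Introduction

How many independent observations is a dependent sample $X_1,\dots,X_n$ worth to an empirical risk minimizer (ERM)? We study this question for the weighted procedure
$$
R_n^w(h)=\sum_{t=1}^n w_tL(X_t,h),\qquad \hat h_w\in\operatorname*{arg\,min}_{h\in\mathcal H_w}R_n^w(h),
$$
where the weights discount outdated observations. For a general class of complexity $K_w$, Theorem 3.1 of Brock and Nagler (2026a) bounds the learning error by a multiple of
$$
\underbrace{K_w\|w\|_2^2}_{\text{rate for independent data}}\ \times\ \underbrace{(K_\rho+m_\beta)}_{\text{price of dependence}} .
$$
Here $K_\rho$ is a sum of maximal correlations and $m_\beta$ is the block length needed for coupling. If $\beta(k)\asymp k^{-b}$, then $m_\beta\asymp n^{1/(1+b)}$. Their assumption (A3), a comparison of $L_2$ and supremum norms, moves $m_\beta$ to a higher-order term. It gives no gain for the neural networks in their applications, where they assume exponential mixing.

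The same authors leave open which dependence structure is least favorable under given bounds on the mixing coefficients. Their own lower bound uses blocks of one length, so it cannot distinguish $m_\beta$ from $K_\rho$.

The answer turns on a detail of their definition. Their maximal correlation compares two single observations, whereas the classical coefficient compares the whole past with the whole future. With the first, $m_\beta$ cannot be improved beyond logarithms. With the second, the price falls below every power of $n$, but stays above every power of $\log n$.

### Contributions

For $a>0$, write
$$
\Psi_a(x)=2^{\sqrt{(2/a)\log_2x}} .
$$

**A subpolynomial upper bound.** Section 3 shows that $K_\rho+m_\beta$ can be replaced by $\Psi_a(n)\log^Cn$ whenever $\rho(k)\lesssim k^{-a}$ and $\beta(k)\lesssim k^{-b}$ for some $a,b>0$. No comparison with the supremum norm is needed, and the coefficients need not be summable. The price is still $n^{o(1)}$ if only $\beta(k)\to0$ and $\sum_j\rho(2^j)<\infty$.

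**Matching lower bounds.** Section 4 shows that $\Psi_a(n)$ is necessary, including the constant $2/a$. One bound concerns unweighted ERM on stationary data. The other applies to all estimators.

**The role of each coefficient.** Two variants of the construction complete the following table of worst-case prices, each exact up to logarithmic factors.

| Assumption | Price | Upper bound | Lower bound |
|---|---|---|---|
| $\beta(k)\lesssim k^{-b}$ with $b>1$, and $K_\rho\lesssim1$ | $n^{1/(1+b)}$ | Brock and Nagler | Proposition 4.2(i) |
| $\rho(k)\lesssim k^{-a}$ | $n$ | trivial | Proposition 4.2(ii) |
| $\rho(k)\lesssim k^{-a}$ and $\beta(k)\lesssim k^{-b}$ | $\Psi_a(n)$ | Theorem 3.1 | Theorem 4.1 |

### Related work

Most learning bounds for $\beta$-mixing data use one round of blocking, following Yu (1994). Under polynomial mixing, the general fast rates of Hang and Steinwart (2014), Barrera and Gobet (2021), and Deb and Mukherjee (2024) lose a power of $n$. The last of these also combines $\beta$-mixing with maximal correlations. Ziemann et al. (2024) remove the block length from the leading term for weakly sub-Gaussian classes. This is again a norm comparison, and the polynomial block length remains in their burn-in. Ziemann and Tu (2022) use martingale noise instead. Brock and Nagler (2026b) refine the drift term, which we do not study.

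Median-of-means methods handle dependence by changing the estimator (Lerasle and Oliveira, 2011; Lovas and Tukora, 2026). Our upper bound is for ERM itself.

For a single $\rho$-mixing sum, Shao (1995) proves Rosenthal inequalities. A fixed moment controls polynomially many hypotheses, whereas nonparametric classes require $\exp(n^c)$ of them. The Bernstein inequality of Merlevède et al. (2011) uses several scales, as we do, but needs stretched-exponential mixing.

Our proof adapts three classical ideas. They are the first-passage argument of Hoffmann-Jørgensen (1974), extended to $\phi$-mixing by Peligrad (1985), the dyadic decomposition of a triangle (e.g., Christ and Kiselev, 2001), and the exhaustion argument behind the factorization theorem of Nikishin (1970). Renewal constructions are a standard source of examples for mixing inequalities (e.g., Berbee, 1987), and Brock and Nagler (2026a) simulate a process with constant runs.

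## 2 Setup and notation

Let $X_1,X_2,\dots$ have marginal laws $P_1,P_2,\dots$, and put $\mathcal F_I=\sigma(X_t:t\in I)$. Intervals of time are sets of consecutive integers, and $\log$ is the natural logarithm.

**Definition 2.1 (Mixing coefficients).** For $k\ge1$, let $\beta(k)$ be the supremum over $t$ of the total variation distance between the joint law of $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+k}$ and the product of their laws. Let
$$
\rho(k)=\sup_t\ \sup\bigl\{|\operatorname{Corr}(U,V)|:U\in L_2(\mathcal F_{[1,t]}),\ V\in L_2(\mathcal F_{[t+k,\infty)})\bigr\},
$$
and $\bar\rho(k)=\sum_{j\ge0}\rho(2^jk)$.

Restricting to $U=f(X_t)$ and $V=g(X_{t+k})$ gives the two-point coefficient $\rho_2(k)\le\rho(k)$ of Brock and Nagler (2026a). Their constant is $K_\rho=1+2\sum_k\rho_2(k)$.

The weight class $\mathcal W\subset\mathbb R^n$ consists of vectors with $\sum_tw_t=1$ and $\|w\|_1\le C_1$ for which $P_w=\sum_tw_tP_t$ is a probability measure. Let $h_w^*$ minimize $R^w(h)=\sum_tw_t\mathbb EL(X_t,h)$ over all measurable $h$, and write
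$$
\mathcal E_w(h)=R^w(h)-R^w(h_w^*),\qquad n_{\rm eff}(w)=\|w\|_2^{-2}.
$$
Let $\mathcal H=\bigcup_w\mathcal H_w$, and let $\mathcal H_w(\epsilon)$ be the union of the $\mathcal H_v$ with $v\in\mathcal W$ and $\|v-w\|_1\le\epsilon$. The complexity term is
$$
K_w=1+\log\bigl(N_1(\epsilon,\mathcal W)\,N_\infty(\epsilon,\mathcal H_w(2\epsilon))^2\bigr),\qquad\epsilon=\frac1{C_1n}.
$$
Here $N_1$ and $N_\infty$ are covering numbers for $\|\cdot\|_1$ and $\|\cdot\|_\infty$, with centers in $\mathcal W$ and $\mathcal H$. We assume they are finite.

We measure dependence by one number that does not involve the learning problem. Let $\mathcal G$ be the set of sequences $g=(g_t)$ of measurable functions with
$$
|g_t|\le1,\qquad \mathbb Eg_t(X_t)\le-\operatorname{Var}g_t(X_t).
$$
Put $S_J(g)=\sum_{t\in J}g_t(X_t)$. Let $M_I(g)$ be the maximum of $S_J(g)$ over all intervals $J\subset I$, including the empty one. For a list $\mathbf g=(g^1,g^2,\dots)$ of elements of $\mathcal G$, define
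$$
D_I(\mathbf g)=\sup_{i\ge1}\frac{M_I(g^i)}{\log(ei)} .
$$
Finite lists are padded with zeros.

**Definition 2.2 (Price of dependence).** $\Lambda(n,\delta)$ is the smallest $A\ge1$ such that $\mathbb P(D_I(\mathbf g)>A)\le\delta$ for every list $\mathbf g$ and every interval with $|I|\le n$.

The price is nondecreasing in $n$, nonincreasing in $\delta$, and at most $n$. To interpret it, let $\eta_t$ be a centered function of $X_t$ with $|\eta_t|\le B$. Then
$$
g_t=\lambda\eta_t-\lambda^2\operatorname{Var}\eta_t\quad\text{defines an element of }\mathcal G\text{ whenever }0<\lambda\le\frac1{2B}. \tag{1}
$$
Take $N$ such sequences, each with $\sum_{t\le n}\operatorname{Var}\eta_t\le V$, and put $K=\log(eN)$ and $\Lambda=\Lambda(n,\delta)$. The choice $1/\lambda=2B+\sqrt{V/(\Lambda K)}$ shows that, with probability at least $1-\delta$, all of them satisfy
$$
\sum_{t\le n}\eta_t\le2\sqrt{\Lambda KV}+2B\Lambda K .
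$$
This is Bernstein's inequality for a finite class, with the complexity multiplied by $\Lambda$.

## 3 Fast rates with a subpolynomial price

### 3.1 Assumptions

We impose three conditions on the learning problem.

- **(B1)** For $h,h'\in\mathcal H$, we have $|L(x,h)|\le1$ and $|L(x,h)-L(x,h')|\le|h(x)-h'(x)|$.
- **(B2)** There is $C_{\mathcal P}\ge1$ with $\max_{t\le n}\|h-h'\|_{L_2(P_t)}\le C_{\mathcal P}\|h-h'\|_{L_2(P_w)}$ for all $w\in\mathcal W$ and $h,h'\in\mathcal H_w$.
- **(B3)** For all $w\in\mathcal W$ and $h\in\mathcal H_w$, we have $\mathcal E_w(h)\ge\|h-h_w^*\|_{L_2(P_w)}^2$.

These follow from (A5), (A2) and (A4) of Brock and Nagler (2026a). The square loss with responses and hypotheses in $[-1,1]$ satisfies (B1) and (B3) after both are divided by four.

For the process, we consider two conditions.

- **(M1)** $\beta(k)\to0$ and $\bar\rho(1)<\infty$.
- **(M2)** $\rho(k)\le c_0k^{-a}$ and $\beta(k)\le c_0k^{-b}$ for some $a,b,c_0>0$ and all $k\ge 1$.

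Condition (M2) holds for polynomially $\phi$-mixing sequences, since $\beta\le\phi$ and $\rho\le2\sqrt\phi$. It also holds for polynomially $\beta$-mixing Gaussian sequences, for which $\rho\le\pi\beta$ (Kolmogorov and Rozanov, 1960; Bradley, 2005). Both conditions are preserved when each $X_t$ is replaced by a time-dependent function of $X_t$.

### 3.2 Main result

**Theorem 3.1.** *Assume (B1)–(B3) and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $w\in\mathcal W$ and every empirical risk minimizer $\hat h_w$ satisfy*
$$
\mathcal E_w(\hat h_w)\le2\inf_{h\in\mathcal H_w}\mathcal E_w(h)+70\,\Lambda(n,\delta)\,K_w\bigl(C_{\mathcal P}^2\|w\|_2^2+\|w\|_\infty\bigr). \tag{2}
$$
*Moreover:*

*(i) Under (M1), $\Lambda(n,\delta)=n^{o(1)}$ for each fixed $\delta$.*

*(ii) Under (M2), there is $C=C(a,b,c_0)$ such that, for all $n\ge16$ and $\delta\in(0,1)$,*
$$
\Lambda(n,\delta)\le\Psi_a(n/\delta)\log^C(n/\delta).
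$$

By (B3), the same bound holds for $\|\hat h_w-h_w^*\|_{L_2(P_w)}^2$. The exponent $b$, which determines $m_\beta$, now affects only the power of the logarithm.

**Proof idea.** Appendices A and B contain the proof, which alternates two steps.

*Lowering the failure probability.* If $D_I$ exceeds $2A+2k$, then it exceeds $A$ on two stretches separated by a lag of at least $k$. By $\rho$-mixing, the second exceedance costs an additional factor of about $k^{-a}$. After $y$ doublings, the probability is about $2^{-ay^2/2}$. This equals $1/n$ when $2^y=\Psi_a(n)$.

*Lengthening the interval.* A high-probability bound for every list yields a single exceptional event, outside of which every $g\in\mathcal G$ has an exponential moment bounded by nearly one. These moments multiply over independent blocks. Thus $\beta$-mixing transfers the price from a block to a much longer interval at logarithmic cost. The block length itself never enters as a factor.

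## 4 Lower bounds

Let $T:\{1,2,\dots\}\to(0,\infty)$ be decreasing and summable, and put $\nu(l)=T(l)-T(l+1)$. A *run* is a triple $(J,u,\zeta)$ consisting of a nonempty finite interval $J\subset\mathbb Z$, a rank $u\in[0,1]$ and a value $\zeta\in[0,1]$. Draw runs from a Poisson process with intensity $\nu(|J|)\,du\,d\zeta$ for each $J$. The number of runs containing a given time has mean $\bar T=\sum_lT(l)<\infty$.

Let $\xi_t$ be the value of the run of smallest rank among those containing $t$. If there is none, let $\xi_t=\zeta_t'$, where the $\zeta_t'$ are additional iid uniform variables. The process $(\xi_t)$ is strictly stationary with uniform marginals. We choose
$$
T(l)=2^{-\Phi(\log_2(l+4))},\qquad\Phi(y)=\tfrac a2y^2+y\log_2y . \tag{3}
$$

**Theorem 4.1.** *Fix $a>0$ and put $s_n=\lfloor\Psi_a(n)/(\log n)^{1/a}\rfloor$. The process defined by (3) satisfies $\rho(k)=O(k^{-a})$, and $\beta(k)=O(k^{-b})$ for every $b>0$. Under the square loss, the following hold.*

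*(i) **Unweighted ERM.** Let $(Y_t,Z_t)$ be the image of $\xi_t$ under a fixed map that makes it uniform on $\{-1,1\}\times[0,1)$, so that the regression function is $h^*=0$. There are classes $\mathcal H_n\ni h^*$ of at most $n$ functions with values in $[-1,1]$ such that, with probability tending to one, every ERM over $\mathcal H_n$ satisfies*
$$
\|\hat h-h^*\|_{L_2}^2\ge\frac{s_n}{2n\log n}.
$$

*(ii) **All estimators.** Let $Y_t=\mu_t+\xi_t-\frac12$ and $\mu_w^*=\sum_tw_t\mu_t$. For all large $n$, there is a class $\mathcal W$ of at most $n$ uniform window weights such that*
$$
\inf_{(\hat\mu_w)}\ \sup_{\mu\in[-1/8,1/8]^n}\mathbb P_\mu\Bigl(\max_{w\in\mathcal W}\,n_{\rm eff}(w)\,(\hat\mu_w-\mu_w^*)^2\ge\frac{s_n}{64}\Bigr)\ge\frac13 .
$$

In part (ii), take the constants in $[-1,1]$ as hypotheses. Then both parts have zero approximation error, $C_{\mathcal P}=1$, $\|w\|_\infty=\|w\|_2^2$ and $K_w=O(\log n)$. Both therefore match Theorem 3.1(ii) up to logarithms. The constants satisfy assumption (A3) of Brock and Nagler with constant one. So neither that assumption nor a different estimator can remove the factor from a guarantee that is uniform over windows.

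The next result shows why (M2) needs both of its coefficients.

**Proposition 4.2.** *Consider well-specified unweighted least squares, with responses and hypotheses in $[-1,1]$.*

*(i) For every $b>0$, there is a stationary process with $\beta(k)+\rho_2(k)=O(k^{-b})$, and there are classes of at most $n$ functions, such that with probability tending to one every ERM has excess risk at least $n^{1/(1+b)}/(2n\log^2n)$.*

*(ii) For every $a>0$, there is a stationary process with $\rho(k)=O(k^{-a})$, and there are classes with $\log|\mathcal H_n|=O(\log^2n)$, such that with probability tending to one some ERM has excess risk $1/2$.*

Both results are proved in Appendix C.

## 5 Application to nonparametric regression

Suppose that $C_{\mathcal P}\lesssim1$ and $\|w\|_\infty\lesssim\|w\|_2^2$. The latter holds for windows and for exponential smoothing. Suppose also that, for some $\varrho\in(0,1)$ and up to powers of $\log n$,
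$$
K_w\lesssim n_{\rm eff}(w)^{1-\varrho},\qquad\inf_{h\in\mathcal H_w}\mathcal E_w(h)\lesssim n_{\rm eff}(w)^{-\varrho}.
$$
Under (M1) and at any fixed confidence, Theorem 3.1 gives
$$
\mathcal E_w(\hat h_w)\le n_{\rm eff}(w)^{-\varrho}\,n^{o(1)}\qquad\text{for all }w\in\mathcal W .
$$
Under (M2), the last factor is at most $\Psi_a(n)\log^Cn$.

For ReLU networks and $\gamma$-smooth regression functions on $[0,1]^p$, Brock and Nagler (2026a, Appendix C.3) verify bounds of this form with $\varrho=2\gamma/(2\gamma+p)$. With stationary data and uniform weights, we obtain the rate
$$
n^{-2\gamma/(2\gamma+p)+o(1)},
$$
which has the iid minimax exponent. When $\beta(k)\asymp k^{-b}$ and $K_\rho<\infty$, their theorem gives $n^{-2\gamma/(2\gamma+p)+1/(1+b)}$ up to logarithms. That bound does not tend to zero if $b\le p/(2\gamma)$.

## 6 Discussion

Under polynomial mixing, the two coefficients play different roles. The $\beta$-coefficient allows a bound to pass from short intervals to long ones, and any exponent suffices for that. The $\rho$-coefficient limits the length of rare constant runs, and this length sets the price.

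Theorem 3.1 does not contain the result of Brock and Nagler. It uses the classical $\rho$-coefficient, as it must by Proposition 4.2(i). Their bound also remains better, by a subpolynomial factor, when (A3) makes the coupling term negligible.

We have not determined the power of $\log n$, or the exact price when $\beta$ decays more slowly than every polynomial. Also, the examples in Theorem 4.1 have $K_w=O(\log n)$. For a single long window and a much richer class, the optimal constant in the exponent may be smaller.

## A Preliminary results

Throughout this appendix, $\bar\rho(1)<\infty$ and $\kappa=3\exp(4\bar\rho(1))$.

### A.1 Two consequences of $\rho$-mixing

Fix an integer $k\ge1$. For integers $j,u\ge0$, let $Q_{j,u}=(u2^jk,(u+1)2^jk]$ be the $u$th interval of level $j$. Call a pair $(u,v)$ *linked* if $v-u\ge2$ and $\lfloor v/2\rfloor-\lfloor u/2\rfloor\le1$.

For $s<t$, the difference between the indices of the level-$j$ intervals containing $t$ and $s$ is nonincreasing in $j$ and eventually zero. If $t-s\ge2k$, it is at least two at level zero. The indices are linked exactly at the last level where the difference is at least two. Hence the rectangles $Q_{j,u}\times Q_{j,v}$, over all $j$ and all linked $(u,v)$, are disjoint and cover $\{(s,t):t-s\ge2k\}$.

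The two sides of such a rectangle are separated by a lag of at least $2^jk$. A linked pair has $v-u\in\{2,3\}$, so for nonnegative $x_u,y_v$,
$$
\sum_{(u,v)\text{ linked}}\sqrt{x_uy_v}\le\sum_{(u,v)\text{ linked}}\frac{x_u+y_v}2\le\sum_ux_u+\sum_vy_v . \tag{4}
$$

Bounds of the following kind are classical (see Shao, 1995). We include the short proof.

**Lemma A.1.** *Every finite sum of bounded functions satisfies $\operatorname{Var}\sum_tf_t(X_t)\le\kappa\sum_t\operatorname{Var}f_t(X_t)$.*

*Proof.* Take $k=1$, and let $\kappa_j$ be the best constant for sums supported on one interval of level $j$. Consider a sum supported on an interval of level $i$, with $V=\sum_t\operatorname{Var}f_t(X_t)$. The diagonal and the adjacent pairs contribute at most $3V$ to its variance. The other pairs $s<t$ are partitioned by rectangles of levels $j<i$. By (4), the covariances at level $j$ sum to at most $2\rho(2^j)\kappa_jV$, and each is counted twice. Thus
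$$
\kappa_i\le3+4\sum_{j<i}\rho(2^j)\kappa_j .
$$
Induction gives $\kappa_i\le3\prod_{j<i}(1+4\rho(2^j))\le\kappa$. Every finite set of times lies in some $Q_{i,0}$. ∎

**Lemma A.2.** *For all integers $m,k\ge1$ and all $p\in(0,1)$,*
$$
\Lambda\bigl(m,\ p^2+2p\bar\rho(k)\bigr)\le2\Lambda(m,p)+2k .
$$

*Proof.* Fix a list $\mathbf g$ and write $D_J=D_J(\mathbf g)$. This variable is $\mathcal F_J$-measurable, monotone in $J$, subadditive over adjacent intervals, and at most $|J|$.

Let $I=[t_0,t_1]$ have length at most $m$, and put $A=\Lambda(m,p)$. Let $\tau$ be the first $s\in I$ with $D_{[t_0,s]}>A$, and let $\tau'$ be the last $t\in I$ with $D_{[t,t_1]}>A$. Both exist exactly on $\{D_I>A\}$, an event of probability at most $p$. On that event, $D_{[t_0,\tau)}\le A$ and $D_{(\tau',t_1]}\le A$, so
$$
D_I\le2A+(\tau'-\tau+1)_+ .
$$
Hence $D_I>2A+2k$ implies $\tau'-\tau\ge2k$.

The event $\{\tau\in Q_{j,u}\}$ depends only on times up to $\max Q_{j,u}$. The event $\{\tau'\in Q_{j,v}\}$ depends only on times from $\min Q_{j,v}$ onward. Denote their probabilities by $x_{j,u}$ and $y_{j,v}$. Then
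$$
\mathbb P(D_I>2A+2k)\le\sum_{j\ge0}\sum_{(u,v)\text{ linked}}\Bigl(x_{j,u}y_{j,v}+\rho(2^jk)\sqrt{x_{j,u}y_{j,v}}\Bigr).
$$
The products sum to at most $p^2$, because the rectangles are disjoint. By (4), the remaining terms sum to at most $2p\bar\rho(k)$. ∎

### A.2 One exceptional event for all functions

**Lemma A.3.** *Let $|I|\le m$ and $A\ge\max\{\Lambda(m,p),100\kappa\}$. There is $G\in\mathcal F_I$ with $\mathbb P(G^c)\le p$ such that every $g\in\mathcal G$ satisfies*
$$
\mathbb E\bigl[\mathbf 1_Ge^{M_I(g)/A}\bigr]\le e+4ep,\qquad\mathbb E\bigl[\mathbf 1_Ge^{S_I(g)/A}\bigr]\le1+4ep .
$$

*Proof.* Put $E_i(g)=\{M_I(g)>A\log(ei)\}$ and $B_0=\emptyset$. Recursively choose $g^i\in\mathcal G$ with
$$
\mathbb P\bigl(E_i(g^i)\setminus B_{i-1}\bigr)\ge\tfrac12\sup_{g\in\mathcal G}\mathbb P\bigl(E_i(g)\setminus B_{i-1}\bigr),
$$
and set $B_i=B_{i-1}\cup E_i(g^i)$. The resulting list $\mathbf g$ is deterministic, and $\bigcup_iB_i=\{D_I(\mathbf g)>A\}$ has probability at most $p$. Let $G$ be its complement. For every $g\in\mathcal G$,
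$$
\sum_{i\ge1}\mathbb P\bigl(G\cap E_i(g)\bigr)\le2\sum_{i\ge1}\mathbb P(B_i\setminus B_{i-1})\le2p .
$$
If $M_I(g)>A$, then $x=e^{M_I(g)/A-1}>1$, and exactly $\lceil x\rceil-1\ge x/2$ of the events $E_i(g)$ occur. Therefore
$$
\mathbb E\bigl[\mathbf 1_G\mathbf 1\{M_I(g)>A\}e^{M_I(g)/A}\bigr]\le4ep . \tag{5}
$$
This gives the first claim.

For the second, put $W=S_I(g)/A$. By (5) and $S_I\le M_I$, it suffices to show that $\mathbb E[e^W\mathbf 1\{W\le1\}]\le1$. Let $d=-\mathbb EW\ge0$. Lemma A.1 and the definition of $\mathcal G$ give $\operatorname{Var}W\le\kappa d/A\le d/100$.

If $d\le1/2$, the inequality $e^x\mathbf 1\{x\le1\}\le1+x+x^2$ bounds the expectation by $1-d+d^2+d/100\le1$. If $d>1/2$, Chebyshev's inequality bounds it by
$$
e^{-d/2}+e\,\mathbb P(W>-d/2)\le e^{-1/4}+\frac{8e}{100}<1 .\qquad∎
$$

### A.3 Passing to longer intervals

**Lemma A.4.** *Let $r\ge2$ and $m\ge1$ be integers with $r\beta(m)\le1/16$. Then*
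$$
\Lambda(rm,1/4)\le40\log r\cdot\max\Bigl\{\Lambda\Bigl(m,\frac1{16r}\Bigr),\,100\kappa\Bigr\}.
$$

*Proof.* Put $p=1/(16r)$ and let $A$ be the maximum on the right. By monotonicity, it suffices to treat intervals $I$ of length $rm$. Split $I$ into consecutive blocks $I_1,\dots,I_r$ of length $m$, and let $G_j$ be the event that Lemma A.3 provides for $I_j$.

Let $W_{\rm odd}(g)\ge0$ be the maximum of the variables
$$
M_{I_j}(g)\qquad\text{and}\qquad S_{I_j}(g)+S_{I_{j+2}}(g)+\dots+S_{I_{j'}}(g)
$$
over odd $j\le j'$. There are at most $2r^2$ of them. Define $W_{\rm even}(g)$ in the same way. A subinterval of $I$ consists of consecutive full blocks and at most two partial blocks, so
$$
M_I(g)\le4\max\{W_{\rm odd}(g),W_{\rm even}(g)\}.
$$

Suppose first that the odd blocks are independent, each with its true law, and let $G=\bigcap_{j\text{ odd}}G_j$. Both $e+4ep$ and $(1+4ep)^r$ are at most $4$. Lemma A.3 therefore gives $\mathbb E[\mathbf 1_Ge^{W_{\rm odd}(g)/A}]\le8r^2$. For any list and $u=10\log r$, Markov's inequality yields
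$$
\mathbb P\bigl(G\cap\{\exists i:W_{\rm odd}(g^i)>uA\log(ei)\}\bigr)\le8r^2e^{-u}\sum_ii^{-2}\le14r^{-8}\le\frac1{16}.
$$
If there are $r'$ odd blocks, dropping $G$ adds at most $r'p$. Their true joint law is within total variation distance $r'\beta(m)$ of the product law, by the triangle inequality applied one block at a time (Yu, 1994).

The same argument applies to the even blocks. Adding the two bounds gives
$$
\mathbb P\bigl(D_I(\mathbf g)>4uA\bigr)\le\tfrac18+rp+r\beta(m)\le\tfrac14 .\qquad∎
$$

## B Proof of Theorem 3.1

Write $\Lambda_0(m)=\Lambda(m,1/4)$.

### B.1 Part (i)

Fix $q\in(0,1/4]$, and choose $k(q)$ with $2\bar\rho(k(q))\le q$. As long as $p\ge q$, Lemma A.2 lowers the failure probability from $p$ to $2p^2$ and at most doubles $\Lambda+2k(q)$. Starting from $1/4$, the probability after $i$ steps is $2^{-2^i-1}$. The first $i$ for which this is at most $q$ satisfies $2^i\le2\log_2(1/q)$. Thus
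$$
\Lambda(m,q)\le2\log_2(1/q)\bigl(\Lambda_0(m)+2k(q)\bigr). \tag{6}
$$

Fix $r\ge2$. For all large $m$, Lemma A.4 and (6) give
$$
\Lambda_0(rm)\le c_r\Lambda_0(m)+c_r',\qquad c_r=80\log r\cdot\log_2(16r),
$$
where $c_r'$ does not depend on $m$. Iteration and monotonicity give $\Lambda_0(n)=O(n^{\log c_r/\log r})$. The exponent tends to zero as $r\to\infty$, so $\Lambda_0(n)=n^{o(1)}$. By (6), the same holds for every fixed $\delta$. ∎

### B.2 Part (ii)

In this subsection, $C$ denotes constants depending only on $a,b,c_0$.

**Lemma B.1.** *Assume (M2). Suppose that $\Lambda_0(m)\le2^x$ with $x\ge1$. For $\ell\ge0$ and $y=\sqrt{x^2+2\ell/a}$,*
$$
\Lambda(m,2^{-\ell})\le Cy^22^y .
$$

*Proof.* Since $\bar\rho(k)\le Ck^{-a}$, there is an integer $k_0\in[2^x,C2^x]$ such that $k_i=2^ik_0$ satisfies $2\bar\rho(k_i)\le2^{-a(x+i)-1}$ for all $i\ge0$. Define
$$
\ell_0=2,\qquad\ell_{i+1}=\ell_i+d_i,\qquad d_i=\min\{\ell_i-1,\,a(x+i)\}.
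$$
Then $2^{-\ell_i}(2^{-\ell_i}+2\bar\rho(k_i))\le2^{-\ell_{i+1}}$. Lemma A.2 and induction give
$$
\Lambda(m,2^{-\ell_i})\le(i+1)k_i . \tag{7}
$$

We have $d_i\ge\min\{2^i,a(x+i)\}$. This is clear for $i=0$, and the induction step follows from $\ell_{i+1}-1\ge2d_i$ and $2(x+i)\ge x+i+1$. Hence there is an integer $i_0\ge1$ with $2^{i_0}\le Cx$ such that $d_i=a(x+i)$ for all $i\ge i_0$. For $N=\lceil y-x\rceil$,
$$
\ell_{i_0+N}\ge a\sum_{i=1}^N(x+i)\ge\frac a2\bigl((x+N)^2-x^2\bigr)\ge\ell .
$$
At $i=i_0+N$, the right side of (7) is at most $Cy\cdot x\,2^{y-x}\cdot2^x\le Cy^22^y$. ∎

Put $x(n)=1+\log_2\Lambda_0(n)$, so that $1\le x(n)\le1+\log_2n$. Fix $1/(1+b)<\theta<\theta'<1$, depending only on $b$. Given $n$, set $m=\lceil n^\theta\rceil$ and $r=\lceil n/m\rceil$. There is $n_0=n_0(b,c_0)\ge16$ such that all $n>n_0$ satisfy
$$
2\le r\le2n/m,\qquad r\beta(m)\le1/16,\qquad m\le n^{\theta'} .
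$$
Apply Lemma A.4, and then Lemma B.1 with $\ell=5+\log_2(n/m)$. Since the resulting $y$ is at most $C\log n$, we obtain
$$
x(n)\le\sqrt{x(m)^2+\tfrac2a\bigl(5+\log_2(n/m)\bigr)}+C\log\log n . \tag{8}
$$

We use (8) twice. First, it implies $x(n)\le x(m)+C\sqrt{\log n}$. Iterate $n\mapsto m$ until the argument is at most $n_0$. The logarithms decrease geometrically, so $x(n)\le C\sqrt{\log n}$ for all $n\ge2$.

Second, square (8) and use this bound in the cross term:
$$
x(n)^2\le x(m)^2+\tfrac2a\log_2(n/m)+C\sqrt{\log n}\,\log\log n .
$$
Along the same iteration, the terms $\log_2(n/m)$ telescope and the errors are dominated by a geometric series. Hence, for all $n\ge16$,
$$
x(n)^2\le\tfrac2a\log_2n+C\sqrt{\log n}\,\log\log n .
$$

Finally, apply Lemma B.1 with $m=n$ and $\ell=\log_2(1/\delta)$. Now
$$
y\le\sqrt{(2/a)\log_2(n/\delta)}+C\log\log n,
$$
which proves part (ii). ∎

### B.3 The oracle inequality

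Put $q(w)=C_{\mathcal P}^2\|w\|_2^2+\|w\|_\infty$ and
$$
\Delta_w(f,f')=(R^w-R_n^w)(f)-(R^w-R_n^w)(f').
$$
Let $\mathcal V$ be a minimal $\epsilon$-net of $\mathcal W$. For $v\in\mathcal V$, let $\mathcal N_v$ be a minimal $\epsilon$-net of $\mathcal H_v(\epsilon)$.

For $f,f'\in\mathcal N_v$, the quantity $\Delta_v(f,f')$ is a sum of centered functions of the $X_t$, each bounded by $4\|v\|_\infty$. By (B1), their variances sum to at most $\|v\|_2^2\max_t\|f-f'\|_{L_2(P_t)}^2$. Apply (1) with $\lambda=1/(9q(v))$, and list the triples $(v,f,f')$ in order of nondecreasing $|\mathcal N_v|$. A triple with weight $v$ then has position at most $|\mathcal V||\mathcal N_v|^2$. By Definition 2.2, with probability at least $1-\delta$, every triple satisfies
$$
\Delta_v(f,f')\le\frac{\max_t\|f-f'\|_{L_2(P_t)}^2}{9C_{\mathcal P}^2}+9\Lambda(n,\delta)\,q(v)\log\bigl(e|\mathcal V||\mathcal N_v|^2\bigr). \tag{9}
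$$

Work on this event, and fix $w\in\mathcal W$ and $h\in\mathcal H_w$. Choose $v\in\mathcal V$ within $\epsilon$ of $w$. Then $\mathcal H_w\subset\mathcal H_v(\epsilon)\subset\mathcal H_w(2\epsilon)$. So the logarithm in (9) is at most $K_w$, and we can choose $f,f'\in\mathcal N_v$ within $\epsilon$ of $\hat h_w$ and $h$, respectively. Since $\epsilon\le1/n\le\|w\|_\infty\le\|w\|_2$, we also have $q(v)\le4q(w)$.

By (B1),
$$
|\Delta_w(\hat h_w,h)-\Delta_v(f,f')|\le4\epsilon+4C_1\epsilon\le8/n .
$$
By (B2) and (B3),
$$
\max_t\|f-f'\|_{L_2(P_t)}^2\le3C_{\mathcal P}^2\bigl(\mathcal E_w(\hat h_w)+\mathcal E_w(h)+4\epsilon^2\bigr).
$$
As $\hat h_w$ minimizes $R_n^w$, it follows that
$$
\mathcal E_w(\hat h_w)-\mathcal E_w(h)\le\Delta_w(\hat h_w,h)\le\frac{\mathcal E_w(\hat h_w)+\mathcal E_w(h)}3+\frac{10}n+36\Lambda(n,\delta)q(w)K_w .
$$
Rearranging and using $1/n\le q(w)$ proves (2). ∎

## C Proofs of the lower bounds

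### C.1 Mixing coefficients of the run process

**Lemma C.1.** *For every decreasing summable $T$, the process $(\xi_t)$ satisfies*
$$
\beta(k)\le2\sum_{l>k}T(l),\qquad\rho(k)^2\le\sum_{i,j\ge1}\frac{\nu(i+j+k-1)^2}{T(i)T(j)} .
$$

*Proof.* By stationarity, it suffices to compare the past $(\xi_t)_{t\le0}$ with the future $(\xi_t)_{t\ge k}$.

Only runs containing both $0$ and $k$ affect both. Their expected number is $\sum_{l>k}(l-k)\nu(l)=\sum_{l>k}T(l)$. Recompute the future with these runs replaced by an independent copy. The result has the same law and is independent of the past. It equals the original future if both collections are empty. This proves the bound on $\beta$.

For $\rho$, take square-integrable functions of the past and of the future, and average them over the $\zeta_t'$. They use disjoint sets of these variables, so averaging preserves their covariance and does not increase their variances. We obtain functionals $F^-$ and $F^+$ of the Poisson process $\Pi$.

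We use the Fock space identity of Last and Penrose (2011, Theorem 1.1). For square-integrable functionals $F,F'$ of a Poisson process with $\sigma$-finite intensity $\Theta$, it states that
$$
\operatorname{Cov}(F,F')=\sum_{r\ge1}\frac1{r!}\langle F_r,F_r'\rangle_{L_2(\Theta^r)}, \tag{10}
$$
where $F_r(z_1,\dots,z_r)=\mathbb E[\nabla_{z_1}\cdots\nabla_{z_r}F(\Pi)]$ and $\nabla_zF(\Pi)=F(\Pi+\delta_z)-F(\Pi)$.

Let $H_-\subset L_2(\Theta)$ be the closed subspace of functions that depend on a run only through $(J\cap(-\infty,0],u,\zeta)$ and vanish when this intersection is empty. Define $H_+$ in the same way with $[k,\infty)$.

The selection rule at time $t$ uses only the ranks and values of the runs containing $t$. Thus $F^-$ depends only on the runs meeting $(-\infty,0]$, truncated to that half-line, and so $F_r^-\in H_-^{\otimes r}$. Likewise $F_r^+\in H_+^{\otimes r}$.

Let $\vartheta\le1$ be the norm of the product of the orthogonal projections onto $H_-$ and $H_+$. The corresponding norm for the $r$th tensor powers is $\vartheta^r\le\vartheta$. Applying (10) to the covariance and to both variances, together with Cauchy–Schwarz, gives $\rho(k)\le\vartheta$.

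It remains to bound $\vartheta$. For $f\in H_-$, let $f_i\in L_2([0,1]^2)$ be its value on the runs with $J\cap(-\infty,0]=(-i,0]$. These runs have total intensity $T(i)$, so $\|f\|^2\ge\sum_iT(i)\|f_i\|^2$. For $f'\in H_+$, define $f_j'$ in the same way with $[k,k+j)$. Exactly one interval has both of these intersections, and its length is $i+j+k-1$. Hence
$$
\langle f,f'\rangle=\sum_{i,j}\nu(i+j+k-1)\langle f_i,f_j'\rangle\le\Bigl(\sum_{i,j}\frac{\nu(i+j+k-1)^2}{T(i)T(j)}\Bigr)^{1/2}\|f\|\,\|f'\| .\qquad∎
$$

### C.2 Proof of Theorem 4.1

In this subsection, constants depend only on $a$, unless $b$ is mentioned.

**Mixing rates.** The function $T$ in (3) decays faster than every power. Lemma C.1 therefore gives $\beta(k)=O(k^{-b})$ for every $b$.

Put $\varphi(x)=\Phi(\log_2(x+4))$, so that $T=2^{-\varphi}$. We have
$$
\Phi'(y)=ay+\log_2y+\frac1{\log2},\qquad\Phi''(y)=a+\frac1{y\log2}.
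$$
For $y\ge2$, these satisfy $\Phi''\le\Phi'\log2$. Hence $\varphi$ is increasing and concave on $[0,\infty)$.

Let $l=i+j+k-1\ge i+j$ and $y=\log_2(l+4)$. Concavity and monotonicity give
$$
\varphi(i)+\varphi(j)\le2\varphi(l/2),\qquad\nu(l)\le T(l)\varphi'(l)\log2\le CT(l)\,y/l .
$$
Moreover, $y-1\le\log_2(l/2+4)\le y-1+6/(l+4)$. Since $\Phi'$ is increasing,
$$
\varphi(l)-\varphi(l/2)\ge\Phi'(y-1)\Bigl(1-\frac6{l+4}\Bigr)\ge ay+\log_2y-C .
$$
Combining these bounds,
$$
\frac{\nu(l)^2}{T(i)T(j)}\le C\,\frac{y^2}{l^2}\cdot\frac{l^{-2a}}{y^2}=Cl^{-2-2a}.
$$
Each $l>k$ arises from at most $l$ pairs $(i,j)$. Lemma C.1 now yields $\rho(k)^2\le C\sum_{l>k}l^{-1-2a}\le Ck^{-2a}$.

**A long exposed run.** Call a run *exposed* if it is selected at every time in its interval. Put $s=s_n$, and consider the windows $I_j=((j-1)s,js]$ for $1\le j\le\lfloor n/s\rfloor$. We claim that, with probability tending to one, some $I_j$ is the interval of an exposed run.

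Let $\psi=\sqrt{(2/a)\log_2n}$. Then $\log_2(s+5)=\psi-(2/a)\log_2\psi+O(1)$, and substitution into (3) gives
$$
\varphi(s+1)\le\log_2n-\psi\log_2\psi+O(\psi).
$$
By concavity, $\nu(s)\ge T(s+1)\varphi'(s+1)\log2\ge T(s+1)/(s+5)$.

Call a run *special* if its interval is one of the $I_j$ and its rank is at most $s^{-2}$. The number of special runs is Poisson with mean
$$
\lfloor n/s\rfloor\,\nu(s)\,s^{-2}\ge2^{\psi\log_2\psi-O(\psi)}\longrightarrow\infty .
$$
Condition on the special runs, and take the one of smallest rank. The non-special runs form an independent Poisson process. The expected number of them that meet the chosen window and have rank at most $s^{-2}$ is at most $\bar T/s\to0$. If there is none, the chosen run is exposed. This proves the claim.

The chosen run and its exposure depend only on intervals and ranks. From now on, condition on all intervals and ranks, on the event of exposure, and write $I$ for the chosen window. The values of the runs and the $\zeta_t'$ remain iid uniform. So $\xi_t$ equals a single uniform variable $\zeta$ throughout $I$. The $\xi_t$ with $t\notin I$ have uniform marginals and are jointly independent of $\zeta$.

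**Part (i).** Partition $[0,1)$ into $N=\lceil n\log n/s\rceil$ cells $\Gamma_1,\dots,\Gamma_N$ of equal length, and let
$$
\mathcal H_n=\{0\}\cup\{\pm\mathbf 1_{\Gamma_j}:j\le N\}.
$$
For large $n$, this class has at most $n$ elements. Let $(Y,Z)$ be the common observation on $I$, and let $\Gamma$ be the cell containing $Z$. Let $V$ count the times $t\le n$ outside $I$ with $Z_t\in\Gamma$. Its conditional mean is at most $n/N\le s/\log n$.

For $h=Y\mathbf 1_\Gamma$,
$$
\sum_{t\le n}\bigl((Y_t-h(Z_t))^2-Y_t^2\bigr)\le-s+3V .
$$
By Markov's inequality, this is negative with conditional probability at least $1-3/\log n$. In that case $0$ is not an ERM. Every other hypothesis has squared norm $1/N\ge s/(2n\log n)$.

**Part (ii).** Let $\mathcal W$ consist of the uniform weights on the windows $I_j$, so that $n_{\rm eff}(w)=s$. Draw $\mu$ at random, independently of $(\xi_t)$. It is constant on each window, with independent values uniform on $\{-1/8,1/8\}$, and zero elsewhere.

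Reveal all intervals and ranks to the estimator. Observations outside $I$ then carry no information about the mean $\mu_I$ on $I$ or about $\zeta$. Inside $I$, the estimator sees only the number $\mu_I+\zeta-1/2$. Its two possible laws have total variation distance $1/4$, so every test for the sign of $\mu_I$ errs with probability at least $3/8$.

An estimate with error below $1/8$ identifies that sign. Thus, averaged over the prior, the event in part (ii) has probability at least $3/8-o(1)$, uniformly over estimators. The supremum over $\mu$ is at least this average. ∎

### C.3 Proof of Proposition 4.2

**Part (i).** Take $T(l)=l^{-1-b}$. Change the selection rule so that the longest run containing $t$ is selected, with ties broken by rank. The proof of the bound on $\beta$ in Lemma C.1 still applies, so $\beta(k)=O(k^{-b})$.

Given all intervals and ranks, $\xi_0$ and $\xi_k$ are uniform, and they are independent unless the same run is selected at both times. Therefore
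$$
\operatorname{Cov}\bigl(f(\xi_0),g(\xi_k)\bigr)=\mathbb P(\text{same run})\operatorname{Cov}\bigl(f(\xi_0),g(\xi_0)\bigr),
$$
and $\rho_2(k)\le\sum_{l>k}T(l)=O(k^{-b})$.

Let $s=\lceil n^{1/(1+b)}/\log n\rceil$. The number of runs of length at least $s$ that start in $[1,n]$ is Poisson with mean $nT(s)\to\infty$. The expected number of runs of length at least $s$ that contain $1$ or $n$ is at most $2\sum_{l\ge s}l\nu(l)\to0$.

With probability tending to one, the longest run meeting $[1,n]$ therefore lies inside $[1,n]$ and has length at least $s$. With ties broken by rank, this run is exposed. The argument for Theorem 4.1(i) applies with this $s$ and gives the stated bound.

**Part (ii).** Let $Z_t=(\xi_t^{(1)},\xi_t^{(2)},\dots)$ consist of independent copies of the process defined by (3), and let $Y_t=0$. For countably many independent pairs of $\sigma$-fields, the maximal correlation between the two joins equals the supremum of the individual maximal correlations (the Csáki–Fischer theorem; see Bradley, 2005, Section 5). Thus $\rho(k)=O(k^{-a})$.

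Consider one copy. Suppose that exactly one run of rank at most $n^{-2}$ meets $[1,n]$, and that it has interval $[1,n]$ and value below $1/2$. Then $\xi_t<1/2$ for all $t\in[1,n]$. This event has probability at least
$$
\tfrac12\nu(n)\,n^{-2}e^{-\bar T/n}\ge e^{-C\log^2n}.
$$
With probability tending to one, it occurs for at least one of the first $N=\lceil e^{2C\log^2n}\rceil$ copies.

Let $\mathcal H_n$ consist of $0$ and the functions $h_i(z)=\mathbf 1\{z^{(i)}\ge1/2\}$ for $i\le N$. If the event occurs for copy $i$, then $h_i$ has empirical risk zero and excess risk $1/2$. ∎
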